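# Corrected Affordances Enable Linear-Time Search on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial model speeds up search by recommending few actions in each state. Its mistakes, however, are permanent: consulting it again at the same state gives the same wrong answer. Can an agent still reach its goal in time linear in the distance? Boczkowski, Feige, Korman and Rodeh answered this question for trees and left general graphs open. They also conjectured that a memoryless agent succeeds on every graph of maximum degree $\Delta$ when the fault rate is below $c/\Delta$. We prove the conjecture with the best possible constant, $3-2\sqrt2$, and show that the regular tree is exactly the worst case. We then give an agent with memory that tolerates random faults at rate $c/(\sqrt\Delta\log\Delta)$ on every graph, within a logarithmic factor of the limit on trees. For fault rates of order $\Delta^{-\alpha}$, a polynomial number of moves suffices with high probability. The memoryless agent's rule coincides with a special case of the corrected partial models of Khetarpal et al. (2026).

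## 1. Introduction

An agent searching a large state space needs advice about what to try. Khetarpal et al. (2026) treat such advice as a set of *affordances*, which may fail with small probability. A search restricted to afforded actions is fast, but one missing action can make a task unsolvable. They therefore *correct* the partial model by reserving some probability for the other actions, and they mix over correction rates because the right rate is unknown.

Their guarantee concerns a sampler that restarts after each failed attempt. If a constant fraction of the states on every route need correction, this sampler takes time exponential in the route length. In a reversible environment, one can hope to pay for each fault separately.

That hope is the subject of *search with permanently noisy advice* (Boczkowski et al., 2018; 2021). Every vertex of a graph points toward a hidden goal, except for a random set of faulty vertices. On trees, the tolerable fault rate has order $1/\sqrt\Delta$ for general agents and $1/\Delta$ for memoryless following. Those papers ask for efficient search on general graphs, and conjecture that the memoryless result holds on all of them.

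The tree arguments use the uniqueness of paths. On a general graph, the walk is not reversible, advice can form long cycles, and a wrong turn can lead to a long stretch of correct advice. We show that correction works despite these obstacles. Our contributions are:

1. **A sharp proof of the conjecture.** The corrected model, run without restarts, reaches the goal in linear expected time on every graph. The bound is attained on the regular tree (Theorem 1, Proposition 1).
2. **The exponent $1/2$ on every graph.** An adaptive search that mixes two correction rates takes linear expected time for fault rates up to $c/(\sqrt\Delta\log\Delta)$. It needs no map of the graph (Theorem 2).
3. **High-probability search at larger fault rates.** The polynomial guarantee known for trees extends to every graph, even when faulty advice is not random (Theorem 3).

## 2. Preliminaries

**Problem Setting.** Let $G$ be a connected undirected simple graph, finite or infinite, with degrees at most $\Delta\ge2$. An agent starts at $s$ and seeks a goal $\tau$. The *height* of a vertex is $h(v)=\operatorname{dist}(v,\tau)$, and $d=h(s)\ge1$. For each $v\ne\tau$, an adversary fixes a neighbor $g(v)$ of height $h(v)-1$ before the faults are drawn.

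**Definition 1** (Permanent advice). *Each vertex $v\neq\tau$ is independently faulty with probability $q_v\le q$, and sound otherwise. It holds a fixed pointer $a(v)$ to a neighbor. A sound vertex has $a(v)=g(v)$. Under* random faults, *a faulty vertex points to an independent uniform neighbor. Under* arbitrary faults, *its pointer is drawn independently from any distribution fixed in advance.*

At $v$, the agent sees $a(v)$ and the names of the neighbors of $v$. It recognizes the goal on arrival, but does not see heights or faults. We write $T$ for the number of edge traversals before it reaches $\tau$. Expectations include the randomness of the advice. Logarithms have base two.

**Corrected Partial Models.** The pointer $a(v)$ is an affordance set of size one. In this case the corrected model of Khetarpal et al. is, after rescaling its parameter, the following rule.

**Definition 2** (Corrected walk). *Given $\varepsilon\in(0,1]$, the agent at $v$ moves to $a(v)$ with probability $1-\varepsilon$, and to a uniform neighbor with probability $\varepsilon$.*

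The noisy-advice literature introduced this rule earlier as *probabilistic following*. The conjecture is that, for some absolute $c>0$, it achieves $\mathbb E T=O(d)$ on every graph whenever $q<c/\Delta$.

## 3. Adaptive Correction Framework

Repairing a fault at $v$ may require trying all its neighbors. Most wrong neighbors are harmless, because they either point back to $v$ or reveal another route. The confusing ones are the roughly $q\Delta$ neighbors that are also faulty. We therefore mix two correction rates: a high rate for the first few neighbors that do not point back, and a low rate for all the others.

**Budgets and Jobs.** Round $\Delta$ up to a power of two. The parameters are a power of two $K\le\Delta$ and a number $\eta\in(0,1]$. Let $\theta$ be the power of two in $(2^{-12}\eta,\,2^{-11}\eta]$. Let $D(v)$ be $\deg v$ rounded up to a power of two, and put $K(v)=\min\{K,D(v)\}$.

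Each visited vertex receives a *budget* $b(v)$. This creates two kinds of jobs owned by $v$:

- $K(v)$ *scans*, each of priority $b(v)/K(v)$;
- $D(v)$ *probes*, each of priority $b(v)/D(v)$.

Budgets are assigned by two routines.

- **Follow$(u,w)$.** Set $b(u)=\theta w$. If $a(u)$ is unvisited, move there and call Follow$(a(u),2w)$.
- **Inspect$(v,p)$.** Delete one probe of $v$ and move to an unvisited neighbor $u$. If $a(u)=v$, call $u$ *quiet*, set $b(u)=b(v)/(16D(v))$, and return to $v$. Otherwise call Follow$(u,p)$.

A probe of priority $p$ calls Inspect$(v,p)$ once, and is itself the probe deleted. A scan of priority $p$ calls Inspect$(v,p)$ repeatedly, and is deleted as soon as it finds a neighbor that is not quiet. Either job is simply deleted if it finds that $v$ has no unvisited neighbor. In particular, a vertex has a pending probe as long as it has an unvisited neighbor.

The edges by which vertices are first reached form the *exploration tree*, rooted at $s$.

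**Definition 3** (Adaptive corrected search). *Call Follow$(s,1)$. Then repeatedly select a pending job of highest priority, walk to its owner in the exploration tree, and run it. Break ties in favor of an owner whose lowest common ancestor with the current position is deepest. Stop on reaching $\tau$.*

## 4. Theoretical Analysis

Section 4.1 analyzes the corrected walk. Section 4.2 shows how much more noise the adaptive search tolerates.

### 4.1 A Fixed Correction Rate Gives Linear Time on Every Graph

**Theorem 1** (Memoryless search). *Suppose the pointers are independent and $\Pr(a(v)\ne g(v))\le q$ for every $v\ne\tau$. Put*

$$\mu=\frac{1-q}{1-\varepsilon+\varepsilon/\Delta}+\frac{q\Delta}{\varepsilon}.$$

*If $\mu<2$, the corrected walk satisfies*

$$\mathbb E T\le\frac{\mu}{2-\mu}\,d .$$

*In particular, for every $c<3-2\sqrt2$, following the advice with probability $1/\sqrt2$ gives $\mathbb ET=O_c(d)$ whenever $q\le c/\Delta$.*

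Appendix B.1 gives the proof. The theorem establishes the conjecture for both kinds of faults. For example, $q\le1/(10\Delta)$ gives $\mathbb ET\le8d$.

The proof uses a conditioning argument of Kalikow (1981). Because of the correction, changing one pointer can multiply the expected time spent at that vertex by at most $\Delta/\varepsilon$, whatever the rest of the graph looks like. Most of the walk's expected time is therefore spent at sound vertices.

### 4.2 Adaptive Correction Reaches the Square-Root Exponent

**Theorem 2** (Search with memory). *There is an absolute constant $c>0$ such that the following holds. Under random faults with*

$$q\le\frac{c}{\sqrt\Delta\,\log\Delta},$$

*adaptive corrected search, with parameters depending only on $\Delta$, satisfies*

$$\mathbb ET=O\big(d\,(1+q\Delta\log\Delta)\big)=O(d\sqrt\Delta)$$

*on every graph.*

**Theorem 3** (Larger fault rates). *There is an absolute constant $c>0$ such that the following holds for all $\alpha,\delta\in(0,1]$. Under arbitrary faults with $q\le c\alpha\Delta^{-\alpha}$, adaptive corrected search with $K=\Delta$ and $\eta=1$ satisfies*

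$$\Pr\big(T>(4d/\delta)^{2/\alpha}\big)\le\delta$$

*on every graph.*

The proofs are in Appendices B.3–B.5. They track the lowest vertex visited so far. The agent cannot identify this vertex, but all advice below it is still unread. A fault there forces the search down to lower priorities, and we bound the resulting work by a weighted sum over pending jobs. Each sound step doubles the current weight, so the influence of older jobs fades.

## 5. Illustration: The Regular Tree Is the Worst Case

Cycles create new ways to trap a walk, so one might expect some graph to be harder than every tree. For the corrected walk, none is.

**Proposition 1** (Sharpness). *On the infinite $\Delta$-regular tree, suppose the pointers are independent and $\Pr(a(v)\neq g(v))=q$ for every $v\ne\tau$. Then $\mathbb ET=\mu d/(2-\mu)$ if $\mu<2$, and $\mathbb ET=\infty$ otherwise.*

*Consequently, fix $c>3-2\sqrt2$ and a sufficiently large $\Delta$. Under random faults of rate $c/\Delta$, no correction rate makes $\mathbb ET$ bounded by a function of $d$ over all finite trees of maximum degree $\Delta$.*

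Appendix B.2 gives the proof. The table compares our bounds with those of Boczkowski et al. (2018; 2021). Their results are paraphrased for comparison only, and none of our proofs depends on them.

| Setting | Previously, on trees | Here, on all graphs |
|---|---|---|
| Memoryless, in expectation | $O(d)$ for $q\le c/\Delta$, with $c$ small | $O(d)$ for every $c<3-2\sqrt2$, which is sharp |
| Random faults, in expectation | $O(d\sqrt\Delta)$ for $q\le c/\sqrt\Delta$; exponential for $q\ge C/\sqrt\Delta$ | $O(d\sqrt\Delta)$ for $q\le c/(\sqrt\Delta\log\Delta)$ |
| $q$ of order $\Delta^{-\alpha}$, with probability $1-\delta$ | $(d/\delta)^{\Theta(1/\alpha)}$ | $(4d/\delta)^{2/\alpha}$ |

> **Key Insight:** The exponents that govern search with permanent faults on trees also govern it on arbitrary graphs.

## 6. Related Work

The closest work is that of Boczkowski et al. (2018; 2021), which supplies the model, the tree results and the questions studied here. Fonio et al. (2016) considered probabilistic following on lines and grids as a model of ant navigation. Hanusse et al. (2008; 2010) studied advice with a bounded number of adversarially placed liars. We know of no earlier resolution of the conjecture, or of an earlier general-graph bound near $q=\Delta^{-1/2}$.

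Theorem 1 draws on random walks in random environments. Weighting each local environment by the expected time spent in it is due to Kalikow (1981), and the ratio $\mu/(2-\mu)$ has the form of Solomon's (1975) inverse speed on the line. Our contribution there is the comparison between pointers, which makes the argument sharp and independent of the graph.

Adaptive corrected search is related to sequential decoding (Fano, 1963; Jelinek, 1969) and policy-guided tree search (Orseau et al., 2018). Rewarding agreement and charging repeated travel to decreasing thresholds are ideas from sequential decoding. Treating a backward pointer as evidence against a vertex is already central to the tree algorithms of Boczkowski et al. The new ingredients are the two-rate allocation and an analysis that allows many merging routes.

Emamjomeh-Zadeh et al. (2016) search general graphs with noisy answers, but their errors are redrawn at each query. Permanent errors have also been studied in sorting (Braverman and Mossel, 2008; Geissmann et al., 2025).

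## 7. Discussion

A corrected partial model can repair its faults locally on any undirected graph. For the corrected walk, we determined the exact worst-case expected time. For agents with memory, we showed that the critical exponent remains $1/2$.

Theorem 2 falls short of the tree threshold by a factor $\log\Delta$, and we do not know whether this loss is necessary. Our results also require the adversary to choose among shortest-path pointers before seeing the faults. Correlated faults and irreversible actions, both relevant to learned affordances, are not covered.

## Impact Statement

This work is theoretical and reports no experiments. Its guarantees assume independent faults and should not be applied to learned models without checking that assumption.

# Appendix

## A. Details of the Search

The *weight* $w(u)$ of a vertex is the second argument of the Follow or Inspect call that first reads its advice. It is determined on arrival, before the advice is read, and we define it in the same way for $\tau$. All weights, budgets and priorities are powers of two, and $b(u)\le w(u)/16$.

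**Tolls.** To account for travel, set $t(u)=b(u)$ if $u$ is quiet and $t(u)=w(u)$ otherwise. When $u$ receives its budget, give it *tolls* of priorities $t(u),t(u)/2,t(u)/4,\dots$. Whenever a job of priority $p$ is selected, all pending tolls of priority at least $p$ are *paid* and removed. Tolls exist only in the analysis.

An *item* is a pending job or toll. Item $i$ has priority $p_i$, and its owner has height $h_i$. Its *value* $\nu_i$ is $p_i$ for a job and $\theta p_i$ for a toll. The items created by $u$ have total value at most

$$b(u)+b(u)+2\theta t(u)\le4b(u).\tag{1}$$

**Lemma 1.** *On first arrival at $u$, every item has priority at most $w(u)$.*

*Proof.* Just after a job of priority $p$ is selected, all items have priority at most $p$. Until the next selection, the weights of newly reached vertices are nondecreasing and at least $p$. Each vertex creates items of priority at most its own weight. The same reasoning applies to the initial Follow call. ∎

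**Lemma 2.** *$T$ is at most twice the sum of the number of vertices read and the number of tolls paid.*

*Proof.* Every move uses an edge of the exploration tree, and moves toward the root are no more numerous than moves away from it. The number of first visits to vertices other than $s$ equals the number of vertices read. It remains to charge later entries into the subtree of each $u\ne s$.

Each such entry is made to run a job in the subtree. Suppose that job has priority $p$. Then all jobs outside have priority at most $p$, and none is created there while the agent works inside. By the tie rule, the agent leaves only when every job inside has strictly smaller priority than some job outside. No job is created inside while it is away. The next entry therefore has priority less than $p$.

The first re-entry has priority at most $t(u)$. For a quiet vertex, this holds because its jobs have priority at most $b(u)$. For any other vertex, apply the preceding argument with the bound of Lemma 1.

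Thus re-entries have distinct priorities among $t(u),t(u)/2,\dots$. Charge each to the toll of $u$ with that priority, which has been paid by then. ∎

## B. Theoretical Derivations

### B.1 Proof of Theorem 1

Fix a finite set $U$ containing $s$ but not $\tau$, and let $T_U$ be the exit time from $U$. Since $\varepsilon>0$, we have $\mathbb ET_U<\infty$. Given all the advice, let $N(x)$ be the expected number of visits to $x\in U$ before $T_U$. Let $p(x)$ be the probability of stepping from $x$ to $g(x)$. We claim that

$$\mathbb E[N(x)p(x)]\ge\mathbb E[N(x)]/\mu.\tag{2}$$

Condition on the advice at every vertex except $x$. Let $H$ be the probability of reaching $x$ from $s$ before leaving $U$. For a neighbor $y$ of $x$, let $f(y)$ be the probability of leaving $U$ before reaching $x$, starting from $y$. Neither quantity depends on $a(x)$.

Put $k=\deg x$, and let $\bar f>0$ be the average of $f$ over the neighbors of $x$. Once $x$ is reached, the number of visits is geometric, so

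$$N(x)=\frac{H}{(1-\varepsilon)f(a(x))+\varepsilon\bar f}.$$

The probability $p(x)$ equals $p_+=1-\varepsilon+\varepsilon/k$ when $a(x)=g(x)$, and $p_-=\varepsilon/k$ otherwise. Write $N_+$ for the value of $N(x)$ in the first case. Since $f(g(x))\le k\bar f$,

$$(1-\varepsilon)f(g(x))+\varepsilon\bar f\le\frac{p_+}{p_-}\,\varepsilon\bar f.$$

Hence $N(x)\le N_+p_+/p(x)$ for every pointer, with equality when $a(x)=g(x)$.

Let $\mu_x=\mathbb E[1/p(x)]$. Then $p_-\le1/\mu_x$, so $p(x)-1/\mu_x\le0$ whenever $a(x)\ne g(x)$. Averaging over $a(x)$, which is independent of the other pointers, gives

$$\mathbb E_{a(x)}\!\left[N(x)\Big(p(x)-\frac1{\mu_x}\Big)\right]\ge N_+p_+\,\mathbb E_{a(x)}\!\left[1-\frac1{\mu_xp(x)}\right]=0.$$

The quantity $\mu_x$ is nondecreasing in the degree and in the error probability, so $\mu_x\le\mu$. This proves (2).

A step from $x$ to $g(x)$ lowers the height by one, and any other step raises it by at most one. Therefore

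$$0\le d+\sum_{x\in U}\mathbb E\big[N(x)(1-2p(x))\big]\le d-\Big(\frac2\mu-1\Big)\mathbb ET_U.$$

Let $U$ increase to the set of all vertices other than $\tau$. Monotone convergence gives the stated bound.

Finally, $\varepsilon=1-1/\sqrt2$ gives $\mu\le\sqrt2+(2+\sqrt2)q\Delta$. This is less than $2$ when $q\Delta<3-2\sqrt2$. ∎

### B.2 Proof of Proposition 1

Suppose $\mathbb ET<\infty$, and let $U$ be the component of $G-\tau$ containing $s$. Every vertex of $U$ is reachable with positive probability. So, for almost every advice configuration, the walk reaches $\tau$ almost surely from every vertex of $U$.

In the notation of B.1, $f(y)=0$ for all $y\ne g(x)$. Thus $N(x)p(x)=H/f(g(x))$ is independent of $a(x)$, and (2) is an equality. The expected number of downward steps is therefore $\mathbb ET/\mu$. All other steps go upward, so

$$d=(2/\mu-1)\,\mathbb ET.$$

This forces $\mu<2$. Together with Theorem 1, it proves the first assertion.

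Now put $u=\varepsilon(1-1/\Delta)$. By Cauchy–Schwarz,

$$\mu=\frac{1-q}{1-u}+\frac{q(\Delta-1)}{u}\ge\Big(\sqrt{1-q}+\sqrt{q(\Delta-1)}\Big)^2.$$

Random faults of rate $c/\Delta$ give error probability $q=(c/\Delta)(1-1/\Delta)$. The right side then tends to $(1+\sqrt c)^2>2$ as $\Delta\to\infty$.

On the finite ball of radius $n$ about $\tau$, the walk can be coupled with the infinite-tree walk for $n-d$ steps. Its expected hitting time is at least $\mathbb E\min\{T,n-d\}$, which tends to infinity with $n$. The remaining choice $\varepsilon=0$ fails because the advice can form a cycle. ∎

### B.3 One Phase of the Adaptive Search

**Setup.** Assume $q\le\eta/96$, and put $B=2^{1+\eta/2}$. Then

$$B<3,\qquad B^2\le8,\qquad \frac2B=\frac{B}{2^{1+\eta}}=2^{-\eta/2}\le1-\frac\eta4.\tag{3}$$

Let $r_j$ be the first visited vertex of height $j$, and let $P_j=w(r_j)$. For $j=d,\dots,1$, *phase $j$* begins on arrival at $r_j$, before its advice is read, and ends on arrival at $r_{j-1}$. Let $C_j$ count the vertices read and the tolls paid in this phase. By Lemma 2,

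$$T\le2\sum_{j=1}^dC_j.\tag{4}$$

At the start of phase $j$, define

$$M_j=1+\sum_{\text{items }i}\frac{\nu_i}{P_j}\Big(\frac{p_i}{P_j}\Big)^{\eta}B^{h_i-j}.$$

Initially $M_d=1$.

**Lemma 3** (Sound phase). *If $r_j$ is sound, then $C_j=1$ and $M_{j-1}\le(1-\eta/4)M_j+\eta$.*

*Proof.* The vertex $g(r_j)$ is unvisited, so $r_j$ is not quiet and Follow moves there at once. Hence $P_{j-1}=2P_j$. The new items have priority at most $P_j$ and, by (1), total value at most $4\theta P_j$. By (3),

$$M_{j-1}\le1+(1-\eta/4)(M_j-1+4\theta)\le(1-\eta/4)M_j+\eta.\qquad∎$$

Now suppose $r=r_j$ is faulty. We generate faults on demand: a vertex $v$ is faulty if a previously unused uniform $[0,1]$ variable is less than $q_v$. Set aside independent uniform variables $U_0,\dots,U_\Delta$ for this phase, and use them as follows:

- $U_0$ is used for the second visited vertex of height $j$.
- For $i\ge1$, $U_i$ is used for the $i$th vertex of height $j+1$ inspected from $r$.

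All other vertices use fresh variables. The variable assigned to a vertex is determined before its advice is read, so the law of the search is unchanged.

Call the phase *blocked* if $U_0<q$ or if at least $K$ of $U_1,\dots,U_\Delta$ are less than $q$. Define

$$\pi=\begin{cases}b(r)/D(r)&\text{if the phase is blocked},\\ b(r)/K(r)&\text{otherwise},\end{cases}\qquad F_j=\frac{P_j}{\pi}\ge1.$$

**Lemma 4** (Priority floor). *Every job run in the phase has priority at least $\pi$. Every vertex reached in it, including $r_{j-1}$, has weight at least $\pi$.*

*Proof.* A scan or Follow call already in progress continues with priority or weight at least $P_j\ge\pi$. It therefore suffices to show that a job of priority at least $\pi$ is pending at each selection.

Throughout the phase, $g(r)$ is unvisited, so $r$ has a pending probe. This settles the blocked case.

Suppose the phase is not blocked. If a second vertex of height $j$ is visited, it is sound. Its advice is then followed immediately, which ends the phase.

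Assume that at some selection all scans of $r$ have finished. Each found a different non-quiet neighbor other than $g(r)$. Thus $K(r)<\deg r$, which forces $K(r)=K$. These $K$ neighbors all have height $j+1$, since otherwise the phase would have ended. At least one of them, say $u$, is sound.

As $u$ is not quiet, $a(u)=g(u)$ is a vertex of height $j$ other than $r$. It was visited either earlier or by the Follow call at $u$. In both cases the phase has ended, a contradiction. Hence a scan of $r$ is pending at every selection. ∎

Let $\mathcal G_j$ consist of the history through the reading of $r$, including which vertices were faulty, together with $U_0,\dots,U_\Delta$. Put

$$\Lambda_j=F_j\,(F_j\Delta/K)^\eta.$$

**Lemma 5** (Faulty phase). *If $r_j$ is faulty, then*

$$\mathbb E[M_{j-1}\mid\mathcal G_j]\le28\,\Lambda_jM_j,\qquad \mathbb E[C_j\mid\mathcal G_j]\le33\Big(\frac\Delta K+\frac1\theta\Big)\Lambda_jM_j.$$

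*Proof.* Call an item *active* if it was created in this phase or has priority at least $\pi K/\Delta$. By Lemma 4, every job run and toll paid is active. A probe deleted by a scan of $v$ has priority at least $\pi K(v)/D(v)\ge\pi K/\Delta$, so it is active too.

Let $Z$ be the sum of $\nu_iB^{h_i-j}$ over active items. When Follow has moved to an unread vertex $u$ of height at least $j$, include in $Z$ the additional *cursor term* $w(u)B^{h(u)-j}/32$.

Let $Z_0$ be the value of $Z$ just after $r$ is processed. Old active items satisfy $(p_i\Delta/(\pi K))^\eta\ge1$, so they contribute at most $P_j(F_j\Delta/K)^\eta(M_j-1)$. The items of $r$ and the possible cursor contribute at most $P_j/4+2P_jB/32\le P_j$. Hence

$$Z_0\le\pi\Lambda_jM_j.\tag{5}$$

Every further unit of $C_j$ is one of four events.

1. **A toll is paid.** Then $Z$ falls by at least $\theta\pi$.

2. **An inspection from $v$ finds a quiet vertex.** Let $\ell=b(v)/D(v)$. In units of $B^{h(v)-j}\ge1$, the deleted probe removes $\ell$. By (1), the new items add at most $4(\ell/16)B\le3\ell/4$. So $Z$ falls by at least $\pi K/(4\Delta)$.

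3. **An inspection of priority $p$ finds a non-quiet vertex.** In the same units, deleting the job removes $p$. The new items and the possible cursor add at most $4\theta pB+2pB^2/32\le3p/4$. So $Z$ falls by at least $\pi/4$.

4. **The vertex at the cursor is read.** Its items contribute at most $128\theta$ times the cursor term. The next cursor term is at most $2/B$ times the old one if the vertex is sound, and at most $2B$ times it otherwise. Unless the vertex uses $U_0$, the expected combined multiplier is at most
$$128\theta+2/B+2qB\le1-\eta/8.$$
So $Z$ falls in conditional expectation by at least $\eta\pi/256\ge\theta\pi$.

The bounds in events 2 and 3 hold for every outcome, so conditioning on the variables $U_i$ does not affect them. Any other change within the phase only removes terms from $Z$.

At most one event of type 4 uses $U_0$, and it multiplies $Z$ by at most $7$. Let $\widetilde Z=8Z$ before that event and $\widetilde Z=Z$ afterwards. At that event, $\widetilde Z$ falls by at least the previous value of $Z$, which is at least $\pi/32\ge\theta\pi$.

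Thus $\widetilde Z$ is a nonnegative supermartingale whose expected decrease at each event is at least $\pi\min\{\theta,K/(4\Delta)\}$. Optional stopping and (5) give

$$\mathbb E[C_j\mid\mathcal G_j]\le1+8\Big(\frac{4\Delta}K+\frac1\theta\Big)\Lambda_jM_j.$$

This proves the second bound. It also shows that the phase ends almost surely, and that the final value of $Z$ satisfies $\mathbb E[Z_{\rm end}\mid\mathcal G_j]\le8Z_0$.

At the end of the phase, $P_{j-1}\ge\pi$ by Lemma 4, and all priorities are at most $P_{j-1}$ by Lemma 1. Active items therefore contribute at most $BZ_{\rm end}/\pi$ to $M_{j-1}$. Inactive items were already present at the start, and contribute at most $BF_j^{1+\eta}M_j$. Consequently

$$\mathbb E[M_{j-1}\mid\mathcal G_j]\le1+24\Lambda_jM_j+3\Lambda_jM_j\le28\Lambda_jM_j.\qquad∎$$

We also need bounds on $F_j$. If $r$ is not quiet, then $P_j/b(r)=1/\theta$. If it is quiet and was inspected from $v$, then $P_j\le b(v)/K(v)$. Therefore

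$$\frac{P_j}{b(r)}\le\frac{16D(v)}{K(v)}\le\frac{16\Delta}{K}\qquad\text{for quiet }r.\tag{6}$$

### B.4 Proof of Theorem 2

Rounding $\Delta$ to a power of two affects only absolute constants. Take $\eta=1/\log\Delta$, and let $K$ be the least power of two with

$$K\ge\max\{\sqrt\Delta/\log\Delta,\ \log\Delta\}.$$

Then $K\le\Delta$ and $K=O(\sqrt\Delta/\log\Delta)$. The hypothesis on $q$ gives

$$\frac{q\Delta}{K}\le c,\qquad\frac{qK}{\theta\eta}=O(c),\tag{7}$$

and $q\le\eta/96$ for small $c$.

By (6), $F_j\Delta/K\le16\Delta^3/\theta$. The $\eta$th power of this quantity is bounded by an absolute constant, so $\Lambda_j=O(F_j)$. Fix an absolute constant $A$ with $28\Lambda_j\le AF_j$.

Define

$$m_j=\mathbb EM_j,\qquad y_j=\mathbb E\big[F_jM_j\,\mathbf 1\{r_j\text{ faulty}\}\big],\qquad y_{d+1}=0.$$

Lemmas 3 and 5 give

$$m_{j-1}\le(1-\eta/4)m_j+\eta+Ay_j.\tag{8}$$

To bound $y_j$, condition on the history at the start of phase $j$, which determines $M_j$. There are two cases.

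**The vertex $r_j$ is faulty and not quiet.** This has conditional probability at most $q$. Independently, the phase is blocked with probability

$$\beta\le q+\binom\Delta Kq^K\le q+(ec)^K\le q+2^{-K}\le\frac{2K}\Delta.$$

The conditional mean of $F_j$ is at most $(K+\beta\Delta)/\theta\le3K/\theta$. This case contributes at most $3(qK/\theta)m_j$.

**The vertex $r_j$ is quiet.** It must then have been reached by inspection, so $j<d$ and $r_{j+1}$ was faulty. It must also be faulty itself and point to its parent. Under random faults, this has conditional probability at most $q/\deg r_j$. By (6),

$$F_j\le\frac{16\Delta}{K}D(r_j)\le\frac{32\Delta}{K}\deg r_j.$$

The degrees cancel. By (7) and Lemma 5 for phase $j+1$, this case contributes at most

$$32c\,\mathbb E\big[M_j\mathbf 1\{r_{j+1}\text{ faulty}\}\big]\le32cA\,y_{j+1}.$$

For small enough $c$, the two cases yield

$$y_j\le\frac{3qK}{\theta}m_j+\frac12y_{j+1}.\tag{9}$$

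By (7), we may also assume $48AqK/\theta\le\eta$. Starting from $m_d=1$, downward induction with (8) and (9) now gives, for every $j$,

$$m_j\le8,\qquad y_j\le48qK/\theta.$$

Finally, Lemmas 3 and 5 give

$$\mathbb EC_j\le1+O\Big(\frac\Delta K+\frac1\theta\Big)\frac{qK}\theta=O(1+q\Delta\log\Delta),$$

where we used $1/\theta=O(\log\Delta)$ and (7). Summing in (4) completes the proof. ∎

### B.5 Proof of Theorem 3

Take $K=\Delta$ and $\eta=1$, so that $\theta=2^{-11}$. For small $c$ we have $q\le\eta/96$. Appendix B.3 made no assumption on where faulty vertices point, so its lemmas apply.

By (6), $F_j\le2^{11}\Delta$ and $\Lambda_j=F_j^2$. Both conditional expectations in Lemma 5 are therefore at most $A'\Delta^2M_j$, for an absolute constant $A'\ge1$.

Put $\rho=\alpha/2$, and take $c$ small enough that $q(A'\Delta^2)^\rho\le\rho/8$ for all $\alpha\in(0,1]$. The function $x\mapsto x^\rho$ is concave and subadditive, and $(3/4)^\rho\le1-\rho/4$. Lemmas 3 and 5, with Jensen's inequality, give

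$$\mathbb EM_{j-1}^\rho\le\mathbb E\big(\tfrac34M_j+1\big)^\rho+\frac\rho8\,\mathbb EM_j^\rho\le\Big(1-\frac\rho8\Big)\mathbb EM_j^\rho+1.$$

Since $M_d=1$, it follows that $\mathbb EM_j^\rho\le8/\rho$ for every $j$. In the same way,

$$\mathbb EC_j^\rho\le1+\frac\rho8\,\mathbb EM_j^\rho\le2.$$

By (4) and subadditivity, $\mathbb ET^\rho\le4d$. Markov's inequality now gives $\Pr\big(T>(4d/\delta)^{1/\rho}\big)\le\delta$. ∎
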